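# THE BOUNDARY CIRCUIT HAS A CONTINUUM LIMIT: LINEARISING QUADRATIC TRANSPORT FROM A CONVEX DOMAIN TO ANY COMPACTLY SUPPORTED TARGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under a small shift, the potentials of a balanced partition obey a Kirchhoff system on the graph of adjacent cells. We determine what becomes of this system when the number of cells is unbounded. The cost is quadratic, the data have a continuous positive density on a convex body in $\mathbb R^d$, and the prototypes stay in a bounded set. We attach an energy to every Lipschitz convex potential, however singular. We then prove that the Green operator of the circuit converges in operator norm to that of this energy whenever the weighted prototypes converge weakly and the Sinkhorn temperature is zero or tends to zero. Nothing is assumed about the shapes or masses of the cells, the relative speed of the two limits, or the limiting measure. It follows that the Brenier potential is continuously differentiable in $L^2$ at *every* compactly supported target, under continuous reweighting of either marginal and Lipschitz motion of the target. The transport map may be discontinuous and the target singular. We also identify the limiting interface velocities, in mean square, and the first-order constant in Sinkhorn's local convergence rate. A planar example shows that the convergence fails on a non-convex domain.

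## 1 INTRODUCTION

A balanced assignment divides the data among $K$ prototypes in prescribed shares. Anonymous (2026) reads its first-order response to a shift as an electrical law: the shift is a current, the cells are nodes, and an interface moves in proportion to the voltage across it. That work shows that the response depends on remote parts of the graph. Its experiments stop at $K=24$. Its remainder bound requires a fixed adjacency graph and deteriorates when a cell collapses.

This leaves open whether the law has any stable content at large $K$. Two systems with nearly the same distribution of prototypes can have unrelated graphs, with needle-shaped cells and conductances on every scale. Their responses might be unrelated too.

The question has a counterpart in optimal transport. When the Brenier potential $\varphi$ is smooth and strongly convex, its response is governed by the linearised Monge–Ampère operator $u\mapsto-\operatorname{div}(q\,(D^2\varphi)^{-1}\nabla u)$, where $q$ is the data density. For a general target, $D^2\varphi$ is only a measure. It can vanish on open sets and concentrate on fractals, and the implicit function theorem gives no derivative.

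We answer both questions with one object. Write the gradient of a function $u$ as $Du=D^2\varphi\,W$, and give $u$ the energy

$$\int_\Omega q\;W^{\top}D^2\varphi\,W .$$

For piecewise affine $\varphi$ this is exactly the circuit. For smooth strongly convex $\varphi$ it is the energy of the linearised Monge–Ampère operator. We show that it depends continuously on $\varphi$ across all Lipschitz convex functions, and that it governs the true derivative at each of them.

**Assumptions and scope.** The cost is quadratic. The data follow a continuous positive density on a convex body, and the targets lie in a fixed ball. Operators converge on $L^2$. We prove neither a rate nor pointwise convergence, and we report no experiments.

**Contributions.** In this setting we prove the following.

- **A universal limit.** The Green operator of a hard or low-temperature circuit is determined, up to a vanishing error, by the weighted distribution of its prototypes. The error is uniform in $K$ and over all configurations (Theorem 3).
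- **A derivative at every target.** The Kirchhoff law holds for arbitrary compactly supported targets, under covariate shift, mass shift and prototype drift (Theorem 4).
- **Consequences and a counterexample.** Interfaces follow one macroscopic velocity field in mean square, and the spectrum converges (Corollaries 5 and 6). Convexity of the domain cannot be dropped (Proposition 9).

## 2 RELATED WORK

**Derivatives of transport.** For finite targets the mass Jacobian is a graph Laplacian (Kitagawa et al., 2019), and De Gournay et al. (2019) differentiate the solution. Remark 1.3 of Kitagawa et al. suggests a comparison with the linearised Monge–Ampère equation when there are many cells. For continuous targets, differentiability is known under hypotheses that make the transport regular (González-Sanz & Sheng, 2024). Loeper (2005) bounds the time derivative of the map as a measure, and our bound on $Du$ uses his Cauchy–Schwarz argument. For general targets there are stability estimates (Delalande & Mérigot, 2023; Ruan, 2026). **To our knowledge, neither a derivative at an arbitrary target nor the continuity of that derivative in the target was known.**

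**Limits of geometric networks.** Harmonic functions on irregular orthogonal tilings converge to Euclidean harmonic functions. Gurel-Gurevich et al. (2020) prove this in the plane, and Bou-Rabee & Gwynne (2024) prove it in higher dimension under a mild condition on the cells. The closest result is that of Basok et al. (2025). They obtain the linearised Monge–Ampère equation from planar harmonic embeddings whose limiting potential is uniformly convex. These works treat Dirichlet problems and give pointwise conclusions, which we do not. **We allow every dimension, every Lipschitz convex limit, and entropic circuits.**

**Log-concavity and Sinkhorn.** Log-concavity of assignment probabilities follows from Prékopa (1973) and is familiar in discrete choice (Caplin & Nalebuff, 1991). Brunn–Minkowski-type inequalities give spectral gaps for the circuit (Delalande & Mérigot, 2023; Delalande, 2022) and rates for Sinkhorn's algorithm (Chizat et al., 2024). The Poincaré inequality in Lemma 12 is of this known kind. Berman (2020) relates low-temperature Sinkhorn iterations to a parabolic Monge–Ampère equation for regular data. Our notion of convergence of energies follows Mosco (1994).

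## 3 HEADS, TARGETS AND THEIR CIRCUITS

**Assumption 1** (Setting)**.** The domain $\Omega\subset\mathbb R^d$ is bounded, open and convex, with units chosen so that $|\Omega|=1$. The probability density $q$ is continuous and positive on $\overline\Omega$. All prototypes and targets lie in the closed ball $\mathbb B$ of radius $R$ about the origin. Put $A=2R\operatorname{diam}\Omega$.

**Setup and notation.** A *potential* is a convex $R$-Lipschitz function on $\Omega$. For each probability measure $\nu$ on $\mathbb B$, exactly one potential $\varphi$, up to a constant, has a gradient $T=\nabla\varphi$ that pushes $q$ to $\nu$ (Brenier, 1991).

A *head* $\mathsf h$ consists of distinct prototypes $y_1,\dots,y_K\in\mathbb B$, weights $w\in\mathbb R^K$ and a temperature $\varepsilon\ge0$. For $\varepsilon>0$, its potential and assignment are

$$\varphi_{\mathsf h}(x)=\varepsilon\log\sum_k e^{(x\cdot y_k+w_k)/\varepsilon},\qquad p_k(x)=e^{(x\cdot y_k+w_k-\varphi_{\mathsf h}(x))/\varepsilon}.$$

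For a *hard* head, $\varepsilon=0$, we set $\varphi_{\mathsf h}=\max_k(x\cdot y_k+w_k)$. Then $p_k$ is the indicator of the cell where index $k$ wins, and we require every cell to have positive volume. These are the assignments for the costs $|x-y_k|^2/2$, with $|y_k|^2/2$ absorbed into $w_k$.

The masses are $m_k=\int p_kq$, and the head's target is $\nu_{\mathsf h}=\sum_km_k\delta_{y_k}$. A vector $f\in\mathbb R^K$ has the *lift* $\bar f=\sum_kp_kf_k$ and the *energy measure*

$$\Gamma_{\mathsf h}(f)=\frac{\operatorname{Var}_{p(x)}(f)}{\varepsilon}\,dx\quad(\varepsilon>0),\qquad \Gamma_{\mathsf h}(f)=\sum_{i<j}\frac{(f_i-f_j)^2}{\gamma_{ij}}\,\mathcal H^{d-1}|_{B_{ij}}\quad(\varepsilon=0).$$

Here $B_{ij}\subset\Omega$ is the interface between cells $i$ and $j$, and $\gamma_{ij}=|y_i-y_j|$. Two arguments denote the associated bilinear form. The circuit Laplacian $L$ is defined by $f^\top Lf=\int q\,d\Gamma_{\mathsf h}(f)$. Its graph is connected, since $\Omega$ is.

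**Lemma 1** (Weights and their Jacobian; known)**.** *Given the prototypes and the temperature, every positive probability vector is the mass vector of some weights. If $\varepsilon>0$, or if $\varepsilon=0$ and $q$ is Hölder continuous, the masses are $C^1$ in $w$ near any head, with Jacobian $L$.*

The hard case is Theorems 1.1 and 1.3 of Kitagawa et al. (2019), and our proofs use its Jacobian only for constant $q$. For $\varepsilon>0$ the Jacobian is a direct differentiation, and existence is standard (Peyré & Cuturi, 2019).

Let $L^2_0(q)$ denote the mean-zero functions in $L^2(q)$. For $g\in L_0^2(q)$, define the *Green operator* of the head by

$$G_{\mathsf h}g=\bar f,\qquad (Lf)_k=\int p_k\,g\,q,\qquad \sum_km_kf_k=0 .$$

Under the shift $q\mapsto(1+tg)q$ at fixed masses, the circuit law reads $\dot w=-f$. The interface $B_{ij}$ then has velocity $V_{ij}=(f_j-f_i)/\gamma_{ij}$ along the normal $n_{ij}=(y_j-y_i)/\gamma_{ij}$.

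**Definition 2** (The circuit of a convex function)**.** For a potential $\varphi$, the Hessian $H=D^2\varphi$ is a finite measure on $\Omega$ with positive semidefinite values. Let $L^2(H)$ be the Hilbert space of Borel vector fields with squared norm $\int W^\top HW$, modulo fields of norm zero. Put

$$\mathcal D_\varphi=\{u\in L^2(\Omega):\ Du=HW_u\text{ for some }W_u\in L^2(H)\},\qquad \Gamma_\varphi(u,v)=W_u^\top HW_v ,$$

and write $\Gamma_\varphi(u)=\Gamma_\varphi(u,u)$. If $\varphi$ is the Brenier potential from $q$ to $\nu$, then $G_\nu g$ denotes the mean-zero $u\in\mathcal D_\varphi$ satisfying

$$\int q\,d\Gamma_\varphi(u,v)=\int g\,v\,q\qquad\text{for all }v\in\mathcal D_\varphi. \tag{1}$$

For a hard head, $H=\sum_{i<j}\gamma_{ij}\,n_{ij}n_{ij}^\top\,\mathcal H^{d-1}|_{B_{ij}}$. The space $\mathcal D_\varphi$ then consists of the functions that are constant on cells, and $\Gamma_\varphi(\bar f)=\Gamma_{\mathsf h}(f)$. So Definition 2 extends the finite circuit.

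## 4 THE CONTINUUM CIRCUIT LAW

Assumption 1 is in force throughout this section. The proofs are in Appendix B.

**Theorem 3** (Universal limit of the circuit)**.** *For every probability measure $\nu$ on $\mathbb B$, Equation (1) defines a compact self-adjoint operator $G_\nu$ on $L^2_0(q)$. The map $\nu\mapsto G_\nu$ is continuous from the weak topology to the operator norm. There is a function $\omega$, depending only on $(\Omega,q,R)$, with $\omega(s)\to0$ as $s\to0$, such that every head and every $\nu$ satisfy*

$$\boxed{\ \|G_{\mathsf h}-G_\nu\|\ \le\ \omega\big(W_1(\nu_{\mathsf h},\nu)+\varepsilon\big)\ } \tag{2}$$

*where $W_1$ is the Wasserstein distance.*

The bound involves neither $K$, nor the smallest mass, nor the separation of the prototypes. Any number of adjacencies may change, and cells may split or vanish, without creating a discontinuity of $G$.

**Theorem 4** (The law at an arbitrary target)**.** *Let $\nu$ be any compactly supported probability measure. Let $g\in C(\overline\Omega)$ and $a\in C(\mathbb R^d)$ satisfy $\int gq=\int a\,d\nu=0$, and let $\xi:\mathbb R^d\to\mathbb R^d$ be Lipschitz. Put*

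$$q_t=(1+tg)\,q,\qquad \nu_t=(\mathrm{id}+t\xi)_\#\big((1+ta)\,\nu\big).$$

*Let $\varphi_t$ be the Brenier potential from $q_t$ to $\nu_t$, normalised by $\int\varphi_t\,dx=0$. Write $T_t=\nabla\varphi_t$, $\varphi=\varphi_0$ and $T=T_0$.*

*Then $t\mapsto\varphi_t$ is $C^1$ near $0$ with values in $L^2(\Omega)$. Each component $\xi_\ell\circ T$ lies in $\mathcal D_\varphi$. Up to a constant, $\dot\varphi_0(x)=u(x)+x\cdot\xi(T(x))$, where $u\in\mathcal D_\varphi$ solves*

$$\boxed{\ \int q\,d\Gamma_\varphi(u,v)=\int(a\circ T-g)\,v\,q-\sum_{\ell=1}^d\int x_\ell\,q\,d\Gamma_\varphi(\xi_\ell\circ T,v)\quad\forall v\in\mathcal D_\varphi\ } \tag{3}$$

*Moreover, $t\mapsto T_t$ is Lipschitz near $0$ with values in $L^1$, and $(T_t-T)/t$ converges vaguely on $\Omega$ to the finite measure $D\dot\varphi_0$.*

The terms in $a$, $g$ and $\xi$ are the currents created by mass shift, covariate shift and prototype drift. When only $g$ is present, $\dot\varphi_0=-G_\nu g$ up to a constant.

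### 4.1 Interfaces follow one macroscopic field

**Corollary 5** (Limiting velocities)**.** *Fix $g\in L^2_0(q)$ and $\nu$, and write $D(G_\nu g)=HW$. Along any sequence of hard heads whose targets converge weakly to $\nu$, every field $V\in C_c(\Omega;\mathbb R^d)$ satisfies*

$$\sum_{i<j}\gamma_{ij}\int_{B_{ij}}|V_{ij}-V\cdot n_{ij}|^2\,q\ \longrightarrow\ \int q\,(W-V)^\top H(W-V).$$

Continuous fields are dense in $L^2(H)$, so the right side can be made as small as we wish. In this weighted mean-square sense, the velocity of an interface can be predicted from its position, its normal and one field $W$. That field does not depend on how the prototypes discretise $\nu$.

### 4.2 Sinkhorn heads have the same spectrum

Let $\lambda_1\le\dots\le\lambda_{K-1}$ be the nonzero eigenvalues of $\operatorname{diag}(m)^{-1}L$, and put $1/\lambda_j=0$ for $j\ge K$. Let $s_1\ge s_2\ge\cdots\ge0$ be the eigenvalues of $G_\nu$, padded with zeros.

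**Corollary 6** (Spectrum and local rate)**.** *If $\nu_{\mathsf h}\to\nu$ weakly and $\varepsilon\to0$, then $\sup_j|1/\lambda_j-s_j|\to0$. Suppose also that $\varepsilon>0$ and that $\nu$ is not a point mass. Then the Sinkhorn iteration, linearised at its fixed point and taken modulo constants, has spectral radius*

$$1-\varepsilon\big(\|G_\nu\|^{-1}+o(1)\big).$$

No relation between $K$ and $\varepsilon$ is required.

### 4.3 Why no regularity is needed

The main obstacle is that the derivatives of a convergent sequence need not converge. We overcome it by comparing the circuit with a *finite* shift, with an error that is uniform over all heads.

**Proposition 7** (A uniform secant estimate)**.** *Let $q\equiv1$ and $\varepsilon\le A$. Let $|g|\le1$, $\int g=0$ and $0<t\le\frac12$. Let $\mathsf h^t$ have the prototypes and temperature of $\mathsf h$, with masses $\int p_k(1+tg)$. Then*

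$$\Big|\int g\,G_{\mathsf h}g-\frac1t\int g\,(\varphi_{\mathsf h^t}-\varphi_{\mathsf h})\Big|\le24At .$$

For fixed $t$, the second integral is continuous in the potential. Hence all heads that approximate a given potential have the same limiting response. One conveniently chosen approximation identifies the limit. The energy measures then carry the result from the uniform density to any $q$.

We say that heads $\mathsf h_n$ *converge to* $\varphi$ if $\varepsilon_n\to0$ and $\varphi_{\mathsf h_n}\to\varphi$ uniformly modulo constants. Write $\Gamma_n=\Gamma_{\mathsf h_n}$, and call $\Gamma_n(f_n)(\Omega)$ the *energy* of $f_n$.

**Proposition 8** (Convergence of energy measures)**.** *Let $\mathsf h_n$ converge to a potential $\varphi$.*

(i) *If $f_n$ has bounded energy and $\int\bar f_n\,dx$ is bounded, then $(\bar f_n)$ is precompact in $L^2$. If $\bar f_n\to u$, then $u\in\mathcal D_\varphi$ and*
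$$\liminf_n\int\chi\,d\Gamma_n(f_n)\ge\int\chi\,d\Gamma_\varphi(u)\qquad\text{for every positive }\chi\in C(\overline\Omega).$$

(ii) *For each $v\in\mathcal D_\varphi$ there are vectors $v_n$ of bounded energy, with $\bar v_n\to v$ in $L^2$, that have the following property. Whenever $f_n$ has bounded energy and $\bar f_n\to u$ in $L^2$,*
$$\int\chi\,d\Gamma_n(f_n,v_n)\to\int\chi\,d\Gamma_\varphi(u,v)\qquad\text{for every }\chi\in C(\overline\Omega).$$

## 5 EXAMPLES

### 5.1 What does the limit look like?

Let $q$ and $\nu$ both be uniform on the unit cube. Then $H$ is the identity, and $G_\nu$ inverts the Neumann Laplacian. Take *any* equal-mass heads whose prototypes equidistribute in the cube, with $\varepsilon\to0$. Their circuits have $\lambda_1\to\pi^2$, however thin their cells are. At positive temperature their local Sinkhorn factor is $1-\pi^2\varepsilon(1+o(1))$.

Suppose next that $T$ is smooth, with invertible derivative, on both sides of a hypersurface $\Sigma$ across which it jumps. Writing $[\cdot]$ for the jump, the energy is

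$$\int_{\Omega\setminus\Sigma}q\,\nabla u^\top(D^2\varphi)^{-1}\nabla u+\int_\Sigma q\,\frac{[u]^2}{|[T]|}.$$

The discontinuity acts as a resistive membrane in a conducting medium. Similarly, the cell of an atom of $\nu$ acts as a perfect conductor.

### 5.2 Can convexity of the domain be dropped?

**Proposition 9** (Failure on a U-shaped domain)**.** *There is a connected polygon with uniform density on which two sequences of hard heads have the same limiting target but different limiting Green operators.*

The example splits a cell that occupies the tips of both arms. An arbitrarily small split changes the circuit by a fixed amount.

## 6 DISCUSSION, LIMITATIONS AND CONCLUSION

**What survives of nonlocality.** The operator $G_\nu$ is nonlocal, so remote changes in the target still move a given boundary. For a fixed square-integrable current, however, the remote dependence passes asymptotically through $\nu$ alone. The wiring of the individual cells disappears.

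**What is not covered.** The modulus $\omega$ comes from compactness and is not explicit. The resistance between two individual small cells corresponds to a concentrated current, and our results do not describe it. Nor do they control the single worst interface. Empirical data measures, unbounded supports and other costs would need further arguments.

**Conclusion.** For quadratic transport from a continuous positive density on a convex body, the finite Kirchhoff system and the linearised Monge–Ampère equation are two cases of one law. That law is continuous in the target and holds at every compactly supported target.

## A NOTATION

| Symbol | Meaning |
|---|---|
| $\Omega$, $q$, $\mathbb B$, $A$ | domain, density, target ball, $2R\operatorname{diam}\Omega$ |
| $p_k$, $m_k$, $\bar f$ | assignment, mass, lift |
| $\Gamma_{\mathsf h}$, $\Gamma_\varphi$ | energy measures, neither depending on $q$ |
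| $G_{\mathsf h}$, $G_\nu$ | Green operators |
| $\operatorname{osc}f$ | $\max f-\min f$ |
| $C_0=R\,\mathcal H^{d-1}(\partial\Omega)$ | bound on $\Delta\varphi(\Omega)$ for every potential, by the divergence theorem |

## B PROOFS

### B.1 LEMMAS 10 AND 11

**Lemma 10** (Dual formula)**.** *Let $\varphi$ be a potential, let $u\in L^2$, and let $\chi\in C(\overline\Omega)$ be positive. Then*

$$\int\chi\,d\Gamma_\varphi(u)=\sup_{V\in C_c^\infty(\Omega;\mathbb R^d)}\Big\{-2\int u\operatorname{div}V-\int\chi^{-1}V^\top HV\Big\}, \tag{4}$$

*where the left side is $+\infty$ for $u\notin\mathcal D_\varphi$. Furthermore,*

$$|Du|(\Omega)^2\le C_0\,\Gamma_\varphi(u)(\Omega),\qquad \int\chi\,d\Gamma_{\varphi_{\mathsf h}}(\bar f)\le\int\chi\,d\Gamma_{\mathsf h}(f). \tag{5}$$

*Proof.* If $Du=HW$, the expression in braces equals
$$\int\chi W^\top HW-\int\chi^{-1}(V-\chi W)^\top H(V-\chi W).$$
Smooth compactly supported fields are dense in $L^2(H)$, which gives Equation (4). Conversely, if the supremum is finite, $V\mapsto-\int u\operatorname{div}V$ is bounded on $L^2(H)$, and the Riesz theorem provides $W$.

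The first bound in Equation (5) follows from $|HW|\le(\operatorname{tr}H)^{1/2}(W^\top HW)^{1/2}$ and Cauchy–Schwarz. The second is an equality for hard heads. For $\varepsilon>0$ we have $\nabla\bar f=\operatorname{Cov}_p(y,f)/\varepsilon$ and $H=\operatorname{Cov}_p(y,y)/\varepsilon$. Therefore, pointwise,
$$2V\cdot\nabla\bar f-\chi^{-1}V^\top HV=\frac{2\operatorname{Cov}_p(V\cdot y,f)-\chi^{-1}\operatorname{Var}_p(V\cdot y)}{\varepsilon}\le\frac{\chi\operatorname{Var}_p(f)}{\varepsilon}.$$
Integrate and apply Equation (4). □

By Equation (4) the energy is lower semicontinuous on $L^2$. Thus $\mathcal D_\varphi$ is a Hilbert space with squared norm $\|u\|_2^2+\Gamma_\varphi(u)(\Omega)$.

**Lemma 11** (Stability)**.** (i) *If $\mathsf h_n$ converges to $\varphi$ and $F\in C(\mathbb B)$, the lifts of $(F(y_k))_k$ converge to $F\circ\nabla\varphi$ in $L^2$.*

(ii) *Suppose that $\varepsilon_n\to0$, that $q_n\to q$ uniformly, and that the targets of $\mathsf h_n$ under $q_n$ converge weakly to $\nu$. Then $\mathsf h_n$ converges to the Brenier potential from $q$ to $\nu$.*

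*Proof.* By convexity, $\nabla\varphi_{\mathsf h_n}=\sum_kp_ky_k$ converges to $\nabla\varphi$ almost everywhere. Also
$$\int\sum_kp_k\,|y_k-\nabla\varphi_{\mathsf h_n}|^2\,dx=\varepsilon_n\,\Delta\varphi_{\mathsf h_n}(\Omega)\le\varepsilon_nC_0.$$
Hence $\int\sum_kp_k|y_k-\nabla\varphi|^2\to0$, and uniform continuity of $F$ gives (i).

The potentials are precompact modulo constants by Arzelà–Ascoli. By (i), the gradient of any limit pushes $q$ to $\nu$. Uniqueness of the Brenier potential gives (ii). □

### B.2 LEMMA 12

Products, quotients and inequalities between vectors are understood componentwise.

**Lemma 12** (Tangents and barriers)**.** *Let $q\equiv1$ and $\varepsilon\le A$. For $0<\theta\le\frac12$ put $\tau(\theta)=2A/\log(1/\theta)+3\varepsilon$.*

(i) *If weights $w'$ have positive masses $m'$, then $L(w'-w)\ge m\log(m'/m)$.*

(ii) *If $f$ is supported on a set of indices of mass at most $\theta$, then $\sum_km_kf_k^2\le\tau(\theta)f^\top Lf$.*

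(iii) *Every $f$ satisfies $\min_c\sum_km_k(f_k-c)^2\le6A\,f^\top Lf$.*

(iv) *If $|Lf|\le m$, then $\operatorname{osc}f\le12A$.*

*Proof. The tangent inequality.* The function $p_k$ is jointly log-concave in $(x,w)$. Indeed, for $\varepsilon>0$ its logarithm is affine minus convex, and for $\varepsilon=0$ it is the indicator of a convex set. Prékopa's theorem states that marginals of log-concave functions are log-concave. Since $\Omega$ is convex, $\log m_k$ is concave in $w$. It lies below its tangent, and Lemma 1 gives (i).

*An oscillation bound.* We have $w_k=\varepsilon\log m_k-\psi(y_k)$, where
$$\psi(y)=\varepsilon\log\int_\Omega e^{(x\cdot y-\varphi_{\mathsf h}(x))/\varepsilon}dx\quad(\varepsilon>0),\qquad \psi(y)=\max_{x\in\overline\Omega}\big(x\cdot y-\varphi_{\mathsf h}(x)\big)\quad(\varepsilon=0).$$
All subgradients of $\psi$ lie in $\overline\Omega$. The difference of two such functions is therefore $(\operatorname{diam}\Omega)$-Lipschitz, and
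$$\operatorname{osc}(w'-w)\le A+\varepsilon\operatorname{osc}\log(m'/m).$$

*The barrier.* Let $S$ be a set of indices of mass $\theta\in(0,\frac12]$. Choose $m'=m/\sqrt\theta$ on $S$ and $m'=m/(1+\sqrt\theta)$ off $S$. This is a probability vector. Put
$$z=w'-w,\qquad \kappa=\tfrac12\log(1/\theta),\qquad \beta=(z-\min z)/\kappa.$$
Part (i), the oscillation bound and $\log2\le2\kappa$ give
$$L\beta\ge m\ \text{ on }S,\qquad 0\le\beta\le\frac{A+\varepsilon(\kappa+\log2)}{\kappa}\le\tau(\theta).$$

*Consequences.* For positive numbers $b_i,b_j$,
$$(b_i-b_j)\big(f_i^2/b_i-f_j^2/b_j\big)\le(f_i-f_j)^2.$$
Take $b=\beta+\delta$ with $\delta>0$, and sum against the conductances. For $f$ supported on $S$ this gives
$$f^\top Lf\ge\sum_k\frac{f_k^2\,(L\beta)_k}{\beta_k+\delta}\ge\frac{\sum_km_kf_k^2}{\tau(\theta)+\delta}.$$
Letting $\delta\to0$ proves (ii), because $\tau$ is increasing.

Let $c$ be an $m$-median of $f$. Apply (ii) to $(f-c)_+$ and $(f-c)_-$. Their energies sum to at most that of $f$, and $\tau(\frac12)\le6A$. This proves (iii).

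For (iv), take $S=\{f>c\}$, if this set is nonempty. Then $L(f-c-\beta)\le0$ on $S$, while $f-c-\beta\le0$ off $S$. The maximum principle on the connected graph gives $f-c\le6A$. The same argument applies to $-f$. □

### B.3 PROPOSITION 7

Put $b_k=\int p_kg$, so that $|b|\le m$ and $\sum_kb_k=0$. Solve $Lf=b$. By Lemma 12(iv), we can choose the additive constant so that $|f|\le6A$. Then
$$Q:=\int g\,G_{\mathsf h}g=f\cdot b\le6A.$$

Let $z$ be the change of weights from $\mathsf h$ to $\mathsf h^t$. Since $\log(1+s)\ge s-s^2$ for $|s|\le\frac12$, Lemma 12(i) gives $Lz-tb\ge-t^2m$. The entries of $Lz-tb$ sum to zero, so
$$\|Lz-tb\|_1\le2t^2.$$
Using $b\cdot z=f\cdot Lz$, we obtain
$$|b\cdot z-tQ|\le12At^2,\qquad\text{and hence}\qquad b\cdot z\le12At. \tag{6}$$

Let $p^t$ be the assignment of $\mathsf h^t$. The potential at each point is convex in the weights. Therefore, almost everywhere,
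$$0\le r:=\varphi_{\mathsf h^t}-\varphi_{\mathsf h}-\sum_kp_kz_k\le\sum_k(p_k^t-p_k)z_k .$$
Integrating gives $\int r\le t\,b\cdot z\le12At^2$. Finally,
$$\int g\,(\varphi_{\mathsf h^t}-\varphi_{\mathsf h})=b\cdot z+\int gr.$$
Combine this identity with Equation (6) and divide by $t$. □

### B.4 LEMMA 13

**Lemma 13** (One good approximation)**.** *For every potential $\varphi$ and every $u\in\mathcal D_\varphi$, there are hard heads converging to $\varphi$ and vectors $f_n$ such that $\bar f_n\to u$ in $L^2$ and*
$$\limsup_n\Gamma_n(f_n)(\Omega)\le\Gamma_\varphi(u)(\Omega).$$

*Proof. Smoothing the pair.* Fix a smooth probability density $\eta$ compactly supported in $\Omega$, and a point $x_0\in\Omega$. For $0<\delta<1$, let $\sigma_z(x)=(1-\delta)x+\delta z$. Define
$$\tilde u=\int u\circ\sigma_z\,\eta(z)\,dz,\qquad \tilde\varphi=\int\varphi\circ\sigma_z\,\eta(z)\,dz+\frac{\delta R}{2\operatorname{diam}\Omega}\,|x-x_0|^2 .$$
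By convexity of $\Omega$, both functions are smooth near $\overline\Omega$. The function $\tilde\varphi$ is a strongly convex potential. As $\delta\to0$, we have $\tilde u\to u$ in $L^2$ and $\tilde\varphi\to\varphi$ uniformly.

Take $\chi=1$ in Equation (4), and substitute $\tilde V(\sigma_zx)=(1-\delta)V(x)$. This shows that the pair $(\varphi\circ\sigma_z,u\circ\sigma_z)$ has energy at most $(1-\delta)^{-d}\Gamma_\varphi(u)(\Omega)$. The expression in Equation (4) is linear in the pair, and it decreases when a convex function is added to the potential. Hence
$$\int_\Omega\nabla\tilde u^\top(D^2\tilde\varphi)^{-1}\nabla\tilde u\le(1-\delta)^{-d}\,\Gamma_\varphi(u)(\Omega). \tag{7}$$

*Discretising the smooth pair.* Fix $\delta$ and take a finite $s$-net $(x_k)$ of $\Omega$. Let $\varphi_s$ be the maximum of the tangent planes of $\tilde\varphi$ at these points. Its prototypes are $y_k=\nabla\tilde\varphi(x_k)$. Put $f_k=\tilde u(x_k)$.

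By smoothness and strong convexity, cell $k$ contains a neighbourhood of $x_k$ and has diameter $O(s)$. Thus $\varphi_s$, $\nabla\varphi_s$ and $\bar f$ converge uniformly to $\tilde\varphi$, $\nabla\tilde\varphi$ and $\tilde u$ as $s\to0$.

Let $W=(D^2\tilde\varphi)^{-1}\nabla\tilde u$. Taylor expansion gives, uniformly for $x\in B_{ij}$,
$$f_j-f_i=\gamma_{ij}\big(W(x)\cdot n_{ij}+o(1)\big).$$
The energy of $f$ is therefore $\int_\Omega W^\top D^2\varphi_sW+o(1)$.

The measures $D^2\varphi_s$ converge vaguely to $D^2\tilde\varphi$. No mass escapes to the boundary, because the divergence theorem and uniform convergence of the gradients give $\Delta\varphi_s(\Omega)\to\Delta\tilde\varphi(\Omega)$. So the energy converges to the left side of Equation (7). A diagonal choice of $\delta$ and $s$ finishes the proof. □

Lemmas 12(iii) and 13, with Jensen's inequality for lifts, give
$$\min_c\int(u-c)^2\,dx\le6A\,\Gamma_\varphi(u)(\Omega)\qquad(u\in\mathcal D_\varphi). \tag{10}$$
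By the Riesz theorem, Equation (1) therefore has a unique solution and defines a bounded self-adjoint operator.

### B.5 PROPOSITION 8

The statement does not involve $q$. Throughout this proof, masses and Green operators are taken with $q\equiv1$. We discard finitely many heads so that $\varepsilon_n\le A$.

*Compactness.* Lemma 12(iii) bounds $\sum_km_kf_{n,k}^2$ by a constant $C$. Equation (5) bounds the lifts in $BV$, so they are precompact in $L^1$.

The set $\{|f_n|>s\}$ has mass at most $C/s^2$. For large $s$, Jensen's inequality and Lemma 12(ii) give
$$\int(|\bar f_n|-s)_+^2\le\sum_km_k(|f_{n,k}|-s)_+^2\le\Big(\frac{2A}{\log(s^2/C)}+3\varepsilon_n\Big)\Gamma_n(f_n)(\Omega).$$
The right side tends to zero as $n\to\infty$ and then $s\to\infty$. Hence any subsequence that converges in $L^1$ also converges in $L^2$.

*The lower bound.* The Hessians converge vaguely. For each fixed $V$, the expression in Equation (4) therefore passes to the limit. Use the second bound in Equation (5) and take the supremum over $V$. This proves (i).

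*The limit does not depend on the heads.* Let $g$ be bounded with mean zero. By scaling, assume $|g|\le1$. Set
$$Q_n=\int g\,G_{\mathsf h_n}g=\max_f\Big\{2\int g\bar f-\Gamma_n(f)(\Omega)\Big\},\qquad Q=\max_{u\in\mathcal D_\varphi}\Big\{2\int gu-\Gamma_\varphi(u)(\Omega)\Big\}.$$

Fix $t\in(0,\frac12]$. By Lemma 11(i), the targets of the heads $\mathsf h_n^t$ of Proposition 7 converge weakly to $(\nabla\varphi)_\#\big((1+tg)\,dx\big)$. By Lemma 11(ii), these heads converge to the Brenier potential $\varphi^t$ from $dx$ to that measure. This potential depends only on $(\varphi,g,t)$.

Proposition 7 now places every limit point of $Q_n$ within $24At$ of $t^{-1}\int g(\varphi^t-\varphi)$. Letting $t\to0$ shows that $Q_n$ converges. Its limit $Q_\infty$ is the same for *all* sequences of heads converging to $\varphi$.

*Identifying the limit.* For any $u\in\mathcal D_\varphi$, compute $Q_\infty$ along the heads of Lemma 13. This gives $Q_\infty\ge2\int gu-\Gamma_\varphi(u)(\Omega)$, and hence $Q_\infty\ge Q$.

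Return to the given heads, and let $f_n$ be the mean-zero maximiser defining $Q_n$. Its energy equals $Q_n$. By (i), any limit point $u$ of the lifts satisfies
$$2\int gu-\Gamma_\varphi(u)(\Omega)\ge Q_\infty\ge Q.$$
So $Q_\infty=Q$, and $u$ is the unique mean-zero maximiser $u_g$ defining $Q$. We conclude that
$$\bar f_n\to u_g,\qquad \Gamma_n(f_n)(\Omega)\to Q=\Gamma_\varphi(u_g)(\Omega).$$

The functions $u_g$ and the constants together form a dense subspace of $\mathcal D_\varphi$. Indeed, if $v$ is energy-orthogonal to every $u_g$, then $\int gv=0$ for every bounded mean-zero $g$, so $v$ is constant. By Equation (10) and a diagonal argument, every $v\in\mathcal D_\varphi$ admits vectors $v_n$ with
$$\bar v_n\to v\ \text{ in }L^2,\qquad \Gamma_n(v_n)(\Omega)\to\Gamma_\varphi(v)(\Omega). \tag{11}$$

*Inserting a weight.* Let $\chi\in C(\overline\Omega)$ be positive, and choose $M>\max\chi$. Apply (i) to $v_n$ with the weights $\chi$ and $M-\chi$. By Equation (11), the two lower bounds must both be equalities, so
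$$\int\chi\,d\Gamma_n(v_n)\to\int\chi\,d\Gamma_\varphi(v).$$

Now let $f_n$ be as in (ii), and apply (i) to $v_n+sf_n$ for $s\in\mathbb R$. After cancelling the limit just obtained, we get
$$\liminf_n\ 2s\int\chi\,d\Gamma_n(f_n,v_n)\ \ge\ 2s\int\chi\,d\Gamma_\varphi(u,v)-C's^2,$$
with $C'$ independent of $s$. Divide by $|s|$ and let $s\to0$ from each side. This proves (ii) for positive $\chi$. Every continuous $\chi$ is a difference of two positive ones. □

### B.6 THEOREM 3

Let $\varepsilon_n\to0$ and $\nu_{\mathsf h_n}\to\nu$ weakly. By Lemma 11, the heads converge to the Brenier potential $\varphi$. We first show that
$$g_n\rightharpoonup g\ \text{ in }L^2_0(q)\quad\Longrightarrow\quad G_{\mathsf h_n}g_n\to G_\nu g\ \text{ in }L^2. \tag{12}$$

Write $G_{\mathsf h_n}g_n=\bar f_n$. By definition,
$$\int q\,d\Gamma_n(f_n,v_n)=\int g_n\bar v_n\,q\qquad\text{for every vector }v_n.$$
Test with $v_n=f_n$. Since $q$ is bounded above and below, Lemma 12(iii) bounds the energies and the norms of the lifts. By Proposition 8(i), the lifts are precompact. Next, test with the vectors of Proposition 8(ii). Every limit point then solves Equation (1), which proves Equation (12). The same statement holds along any subsequence of the heads.

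Every $\nu$ is the weak limit of the targets of some hard heads, by Lemma 1. Fix such heads and suppose that $g_j\rightharpoonup0$. Choose increasing indices $n_j$ with $\|G_{\mathsf h_{n_j}}g_j-G_\nu g_j\|\le1/j$. Equation (12) gives $G_\nu g_j\to0$, so $G_\nu$ is compact.

Now return to arbitrary heads as above. Suppose that $\|(G_{\mathsf h_n}-G_\nu)g_n\|$ stays bounded below along a subsequence of unit vectors $g_n$. Extract a weak limit $g$. Then $G_{\mathsf h_n}g_n$ and $G_\nu g_n$ both tend to $G_\nu g$, a contradiction. Hence $\|G_{\mathsf h_n}-G_\nu\|\to0$.

If $\nu_j\to\nu$ weakly, choose hard heads $\mathsf h_j$ with
$$W_1(\nu_{\mathsf h_j},\nu_j)+\|G_{\mathsf h_j}-G_{\nu_j}\|\le1/j.$$
Then $G_{\mathsf h_j}\to G_\nu$, and so $G_{\nu_j}\to G_\nu$.

Finally, let $\omega(s)$ be the supremum of $\|G_{\mathsf h}-G_\nu\|$ over all pairs with $W_1(\nu_{\mathsf h},\nu)+\varepsilon\le s$. The probability measures on $\mathbb B$ form a weakly compact set. Any sequence of pairs with $s\to0$ therefore has a subsequence along which both operators tend to a common limit. Thus $\omega(s)\to0$. □

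### B.7 THEOREM 4

*Finite approximations.* Work on a compact interval of $t$ around $0$ on which $|t|\operatorname{Lip}\xi\le\frac12$ and both reweighting factors are bounded away from zero. Enlarge $\mathbb B$ so that it contains every $\operatorname{supp}\nu_t$.

Choose finite probability measures $\sum_k\mu_k\delta_{y_k}$ on $\operatorname{supp}\nu$, with positive weights, that converge weakly to $\nu$. Let $a_n=a-\sum_k\mu_ka(y_k)$, so that $a_n\to a$ uniformly. Choose positive temperatures $\varepsilon_n\to0$.

For large $n$, let $\mathsf h_{n,t}$ have prototypes $y_k+t\xi(y_k)$, temperature $\varepsilon_n$, and masses $\mu_k(1+ta_n(y_k))$ under $q_t$. By Lemma 1 and the implicit function theorem, its weights are $C^1$ in $t$ modulo constants. Let $\xi_\ell$ also denote the vector $(\xi_\ell(y_k))_k$. Direct differentiation gives
$$\partial_t\varphi_{\mathsf h_{n,t}}=\overline{\dot w}+\sum_\ell x_\ell\,\overline{\xi_\ell}. \tag{13}$$
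Differentiating the mass constraints against a vector $f$ gives
$$\int q_t\,d\Gamma_{n,t}(\dot w,f)=\sum_k\mu_ka_n(y_k)f_k-\int g\bar f\,q-\sum_\ell\int x_\ell\,q_t\,d\Gamma_{n,t}(\xi_\ell,f), \tag{14}$$
where $\Gamma_{n,t}$ is the energy measure of $\mathsf h_{n,t}$. Normalise $\dot w$ so that its lift has integral zero.

*Uniform bounds.* As a function of the moved prototypes, $\xi_\ell$ has Lipschitz constant at most $2\operatorname{Lip}\xi$. A variance is half the mean squared difference of two independent samples. Hence the energy of $\xi_\ell$ is at most $4(\operatorname{Lip}\xi)^2C_0$.

Take $f=\dot w$ in Equation (14), and use Cauchy–Schwarz and Lemma 12(iii). This bounds the energy of $\dot w$ uniformly in $n$ and $t$.

*Passing to the limit.* Let $t_n\to t$. By Lemma 11(ii), the heads $\mathsf h_{n,t_n}$ converge to $\varphi_t$. Put $Y_t=\mathrm{id}+t\xi$. On the compact support of $\nu_t$ define
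$$\xi^t=\xi\circ Y_t^{-1},\qquad a^t=\Big(\frac{a}{1+ta}\Big)\circ Y_t^{-1}.$$
These functions extend to $\mathbb B$, jointly continuously in $t$ and $y$. By Lemma 11(i), $\overline{\xi_\ell}\to\xi^t_\ell\circ T_t$ in $L^2$. By Proposition 8(i), this limit belongs to $\mathcal D_{\varphi_t}$.

Fix $v\in\mathcal D_{\varphi_t}$, and insert the vectors $v_n$ of Proposition 8(ii) into Equation (14). Put $c_k=a_n(y_k)/(1+t_na_n(y_k))$. The first term on the right becomes
$$\int\big(\bar c\,\bar v_n+\operatorname{Cov}_p(c,v_n)\big)\,q_{t_n}.$$
The covariance contributes $O(\sqrt{\varepsilon_n})$, since $c$ is bounded and $v_n$ has bounded energy. Also $\bar c\to a^t\circ T_t$ in $L^2$ by Lemma 11(i).

The two energy terms converge by Proposition 8(ii) and the uniform convergence $q_{t_n}\to q_t$. Hence every $L^2$ limit point $u_t$ of $\overline{\dot w}$ solves
$$\int q_t\,d\Gamma_{\varphi_t}(u_t,v)=\int(a^t\circ T_t)\,v\,q_t-\int g\,v\,q-\sum_\ell\int x_\ell\,q_t\,d\Gamma_{\varphi_t}(\xi^t_\ell\circ T_t,v)$$
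for every $v\in\mathcal D_{\varphi_t}$. By Equation (10), this equation has only one solution with integral zero. Since the lifts are precompact, they converge to it. At $t=0$ the equation is Equation (3).

*Differentiability.* We have shown that the derivatives in Equation (13), evaluated at $t_n$, converge in $L^2$ modulo constants to
$$\Phi_t=u_t+x\cdot\xi^t(T_t)$$
whenever $t_n\to t$. On a compact interval, this implies that the convergence is uniform and that $t\mapsto\Phi_t$ is continuous. The potentials also converge. Therefore $\varphi_t$ is $C^1$, with derivative $\Phi_t$ modulo constants.

The energy bounds and Equation (5) give $|D\Phi_t|(\Omega)\le C$ uniformly in $t$. Integrating in time yields $\|T_t-T_s\|_1\le C|t-s|$. The quotients $(T_t-T)/t$ are thus bounded as measures. They converge to $D\dot\varphi_0$ as distributions, and hence vaguely. □

### B.8 COROLLARIES 5 AND 6

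*Velocities.* Let $u_n=G_{\mathsf h_n}g$ and $u=G_\nu g$. Expanding the square, the left side in Corollary 5 equals
$$\int g\,u_n\,q-2\int q\,V\cdot Du_n+\int q\,V^\top D^2\varphi_{\mathsf h_n}V .$$
By Theorem 3, $u_n\to u$ in $L^2$. By Equation (5), the measures $Du_n$ are bounded, so they converge vaguely to $Du=HW$. The Hessians converge vaguely too. Finally, $\int guq=\int qW^\top HW$ by Equation (1). This gives the stated limit.

*Spectrum.* Let $P$ be the lift, viewed as a map from $\mathbb R^K$ with weights $m$ into $L^2(q)$. Put $\Lambda=\operatorname{diag}(m)^{-1}L$. The identity
$$\|Pf\|^2=\sum_km_kf_k^2-\varepsilon f^\top Lf$$
gives $P^*P=I-\varepsilon\Lambda$. On mean-zero functions, $G_{\mathsf h}=P\Lambda^{-1}P^*$. Its eigenvalues are therefore the numbers $1/\lambda_j-\varepsilon\ge0$, together with zeros. Weyl's inequality and Theorem 3 give the first claim.

The Sinkhorn update is $w\mapsto w+\varepsilon\log(m/m(w))$, where $m(w)$ is the mass vector at weights $w$. Its Jacobian at the fixed point is $I-\varepsilon\Lambda$, with spectral radius $1-\varepsilon\lambda_1$ modulo constants. If $\nu$ is not a point mass, some $\partial_\ell\varphi$ is a nonconstant element of $\mathcal D_\varphi$. Then $G_\nu\ne0$, and $\lambda_1\to\|G_\nu\|^{-1}$. □

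### B.9 PROPOSITION 9

Take the domain $\big((-2,2)\times(0,3)\big)\setminus\big([-1,1]\times[1,3)\big)$, with $q=1/8$. For $0<\delta<\frac12$, consider the hard heads with potentials
$$\varphi_\delta=\max\{0,\ x_2-2+\delta x_1,\ x_2-2-\delta x_1\},\qquad \varphi_0=\max\{0,\ x_2-2\}.$$
The target of $\varphi_\delta$ converges weakly to that of $\varphi_0$ as $\delta\to0$.

Let $g=1$ on $(1,2)\times(2,3)$, let $g=-1$ on its mirror image, and let $g=0$ elsewhere. For $\varphi_0$, both squares lie in the same cell. The current vanishes, so $Gg=0$.

For $\varphi_\delta$, the squares lie in different cells, which do not meet inside the domain. Each is joined to the lower cell by an interface of length $\sqrt{1+\delta^2}$, with $\gamma=\sqrt{1+\delta^2}$. Both conductances therefore equal $q$. The current is $q\,(0,1,-1)$ and the voltage is $(0,1,-1)$. Thus $Gg\to g\ne0$ as $\delta\to0$.

The constant sequence $\varphi_0$ and the sequence $\varphi_\delta$ have the same limiting target and different limiting Green operators. □
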